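\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of Tuning via $R^2$:\\ Normal Errors and the Number of Folds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holter and Stallrich proposed tuning a penalized estimator by maximizing the squared correlation between responses and predictions, averaged over $K$ validation folds. We determine when this criterion aims at the right target. For independent mean-zero errors with finite variance and any fold size $h\ge3$, every nonconstant mean vector maximizes its own expected score if and only if the errors are normal with a common variance. For each such non-normal error law and each fixed $h$, we construct three uncorrelated predictors on which the tuned Lasso omits a true variable with probability tending to one as $K\to\infty$. We then find the exact size of the effect for growing folds. Assume fixed dimension, bounded predictors, bounded conditional error moments of every order, $h$ at least a power of $n$, and a tuning range that stops short of the null model. If the errors are independent of the predictors and their first nonzero cumulant beyond the variance has order $j$, the tuned and rescaled Lasso is $\sqrt n$-consistent for all designs if and only if $K=O(n^{1-1/(2q)})$, where $q=\lfloor j/2\rfloor+1$. The limit is $n^{3/4}$ for skewed errors and $n^{5/6}$ for Laplace errors. It is $n^{1/2}$ if the error law may depend on the predictors. Under these assumptions a fixed number of folds always gives the $\sqrt n$ rate.
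\end{abstract}

\section{Introduction}

Cross validation relies on a score whose expectation is best at the truth. Consider the linear model
\begin{equation}
y=X\beta^*+\epsilon,\qquad E(\epsilon)=0. \label{eq:model}
\end{equation}
Squared prediction error has this property for all errors with finite variance and all fold sizes. It also charges a penalized estimate for its shrinkage, which encourages small tuning parameters and large models. Holter and Stallrich \cite{HS} remove that charge by scoring each fold with the squared correlation between responses and predictions, a strategy they call AR2 CV. They restore the scale by a least-squares multiplier, the $\alpha$-modification.

Their justification is that correlation depends only on the direction of an estimate. Their Theorem~2 shows that the $\alpha$-modified estimator is consistent along any sequence of tuning parameters that recovers the direction of $\beta^*$. They leave the theory of the cross-validated choice open. Their model does not assume normal errors.

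A score can depend only on direction and still favor the wrong one. Take two independent binary predictors, each equal to one with probability $1/4$, and exponential errors. Let the first predictor have a small positive effect and the second have none. We show that, for any fold size $h\ge3$ and a small enough effect, the second predictor has the larger expected squared correlation with the response. Averaging over more folds only makes the wrong ranking more certain.

This paper determines how far the consistency theorem of \cite{HS} extends to AR2 CV. First, among independent errors with finite variance, the score favors the true mean for all designs only under homoscedastic normality (Theorem~\ref{thm:char}). Second, with folds of fixed size, every other error law with finite variance makes the AR2-tuned Lasso inconsistent on some design (Theorem~\ref{thm:fixed}). Third, in fixed dimension, with bounded predictors, errors having all moments and polynomially growing folds, we obtain the exact order and constant of the induced error (Theorem~\ref{thm:rate}). This gives sharp limits on the number of folds (Corollary~\ref{cor:folds}). The negative results for the Lasso all require $K\to\infty$. For fixed $K$, Theorem~\ref{thm:rate} is a positive result.

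Section~2 defines the procedure and reviews earlier work. Section~3 studies the score on one fold, and Section~4 treats the Lasso. Section~5 discusses a remedy. All proofs are in the Supplementary Materials.

\section{Background}

\subsection{Tuning by Squared Correlation}

Write $|\cdot|$ for the Euclidean norm. For a fold of size $h\ge3$, let $P=I-\mathbf{1}\mathbf{1}^T/h$ be the centering matrix and $\HH=\mathbf{1}^\perp$ its range. The squared sample correlation of $v,y\in\R^h$ is
\[
r^2(v,y)=\frac{\ip{Pv}{Py}^2}{|Pv|^2\,|Py|^2},
\]
taken to be zero when the denominator vanishes.

Split $n=Kh$ observations into $K\ge2$ folds $(X_k,y_k)$. The Lasso \cite{Tib} estimate $\hat\beta_\lambda$ minimizes $(2n)^{-1}|y-Xb|^2+\lambda\|b\|_1$. Let $\hat\beta_{\lambda,-k}$ be the estimate computed without fold $k$, with $n-h$ in place of $n$. AR2 CV maximizes
\begin{equation}
R(\lambda)=\frac1K\sum_{k=1}^K r_k^2(\hat\beta_{\lambda,-k}),\qquad r_k^2(b)=r^2(X_kb,y_k). \label{eq:R}
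\end{equation}
The $\alpha$-modified estimate is $\hat\alpha_\lambda\hat\beta_\lambda$, where $\hat\alpha_\lambda=\ip{X\hat\beta_\lambda}{y}/|X\hat\beta_\lambda|^2$.

\subsection{Earlier Work}

The theory of the cross-validated Lasso concerns squared error. It includes risk consistency of leave-one-out tuning \cite{HM}, nearly optimal rates for $K$-fold tuning in high dimensions \cite{CLC}, and the study of consistency and $\sqrt n$-consistency in \cite{Kfold}. Squared error is a sum over observations, so the fold size does not change its target. This is not true of $r^2$, and we know of no earlier consistency or inconsistency theorem for the choice based on \eqref{eq:R}.

The bias of the sample correlation is classical, for normal data \cite{OP} and otherwise \cite{Gayen}. Its effect on cross-validated accuracy is documented in genomic prediction \cite{Zhou}. That work concerns the value of the expected score, whereas tuning depends on the location of its maximum. The two behave differently: the bias in the value is generally of order $1/h$, but under independent normal errors the maximum does not move at all.

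Our question is one of consistency of a scoring function in the sense of \cite{Gneiting}. The closest idea comes from ranking, where Ravikumar, Tewari and Yang \cite{RTY} observed that the normalization in a cosine loss changes its population target. Our characterization adds to those of the normal law collected in \cite{KLR}. Its new step derives spherical symmetry from stationarity of the expected score. The passage from spherical symmetry and independence to normality is of the classical Maxwell type, and we prove the version we need.

\section{The Target of the Criterion}

\subsection{Does Correlation Favor the True Mean?}

Consider one fold with mean $m\in\R^h$ and error vector $\epsilon$. A prediction $v$ has expected score
\[
a(v,m)=E\,r^2(v,m+\epsilon).
\]
For nonconstant $m$, let $T(m)=\nabla_v a(v,m)|_{v=m}$ be the gradient of the score at the truth.

\begin{theorem}\label{thm:char}
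Let $h\ge3$ and let $\epsilon\in\R^h$ have mean zero and finite second moments. The following are equivalent.
\begin{enumerate}
\item[(i)] $a(v,m)\le a(m,m)$ for all $v$ and all nonconstant $m$.
\item[(ii)] $T(m)=0$ for Lebesgue almost every $m$.
\item[(iii)] The law of $P\epsilon$ is spherically symmetric in $\HH$.
\end{enumerate}
If the coordinates of $\epsilon$ are independent, these hold if and only if $\epsilon\sim N(0,\sigma^2I)$ for some $\sigma\ge0$. In that case, when $\sigma>0$, the inequality in (i) is strict unless $Pv$ is a nonzero multiple of $Pm$.
\end{theorem}

\noindent The equivalence allows an arbitrary error covariance, as does the model of \cite{HS}. Symmetry of the individual errors is not enough: independent Laplace or uniform errors violate (i). Normal predictors, however, can supply the symmetry that the errors lack.

\begin{corollary}\label{cor:normalX}
Let the $h\ge3$ rows of $X$ be independent $N(0,C)$ vectors, with $C$ positive definite, and let $\beta^*\ne0$. If $\epsilon$ is as in Theorem~\ref{thm:char} and is independent of $X$, then $E\,r^2(Xb,X\beta^*+\epsilon)$ is maximized at $b=\beta^*$.
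\end{corollary}

\noindent This resembles the protection that normal predictors give against a misspecified link \cite{LD}. The simulations in \cite{HS} draw normal predictors, including those with Laplace errors, so they fall in this exceptional case.

\subsection{Pure Noise Can Outscore the Truth}

When (i) fails, a predictor that outscores the truth need not be close to it.

\begin{proposition}\label{prop:noise}
Fix $h\ge3$ and $0<\pi<1/2$. Let $x,x'\in\R^h$ have i.i.d.\ Bernoulli$(\pi)$ entries and let $\epsilon$ have i.i.d.\ centered standard exponential entries, all independent. For all sufficiently small $t>0$,
\[
E\,r^2(x,\,tx+\epsilon)<E\,r^2(x',\,tx+\epsilon).
\]
\end{proposition}

\section{The AR2-Tuned Lasso}

We now take the observations to be i.i.d.\ copies of $(x,\,x^T\beta^*+\epsilon)$, where $E(\epsilon\mid x)=0$ and $0<\sigma^2=E\epsilon^2<\infty$. A \emph{design} consists of a bounded random vector $x\in\R^p$, with $Ex=0$ and $C=Exx^T$ positive definite, and a vector $\beta^*\ne0$. The design and the error law do not change with $n$, and no intercept is fitted. Put
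\[
U=x^T\beta^*,\qquad B=EU^2,\qquad V=B+\sigma^2,\qquad v_\perp=v-\frac{v^TC\beta^*}{B}\,\beta^*\quad(v\in\R^p).
\]

The population Lasso $b_\lambda$ minimizes $\frac12(b-\beta^*)^TC(b-\beta^*)+\lambda\|b\|_1$. It vanishes exactly when $\lambda\ge\|C\beta^*\|_\infty$. Fix $\nu\in(0,1)$ and search over $[0,\bar\lambda]$, where $\bar\lambda=\nu\|C\beta^*\|_\infty$. Let $\hat\lambda$ be any measurable choice that comes within $1/n$ of the supremum of $R$ on this interval. The estimator of interest is
\[
\tilde\beta=\hat\alpha_{\hat\lambda}\hat\beta_{\hat\lambda}.
\]

The path $b_\lambda$ is continuous and piecewise linear \cite{LARS}, so $b_\lambda=\beta^*-\lambda w$ for small $\lambda$ and some $w\in\R^p$. The variable $G=-x^Tw_\perp$ describes how the penalty first turns the predictions away from $U$. It is centered and uncorrelated with $U$.

The following construction lets us prescribe $G$. Take bounded, centered, uncorrelated variables $U$ and $G_0$ with variances $B>0$ and $1$, and set
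\begin{equation}
x=\frac15\Big(\frac{4U}{\sqrt B}+3G_0,\ \ \frac{3U}{\sqrt B}-4G_0\Big)^T,\qquad \beta^*=\frac{\sqrt B}{5}\,(4,3)^T. \label{eq:design}
\end{equation}
Then $C=I$, $x^T\beta^*=U$, $w=(1,1)^T$ and $G=G_0/5$.

\subsection{Folds of Fixed Size}

\begin{theorem}\label{thm:fixed}
Fix $h\ge3$, let $K\to\infty$, and suppose that $\epsilon$ is independent of $x$.
\begin{enumerate}
\item[(a)] If $\epsilon$ is normal, then $\tilde\beta\to\beta^*$ in probability for every design in which $x$ has a density.
\item[(b)] If $\epsilon$ is not normal, there is a design in which $x$ has a density, $C=I_3$ and $\beta_3^*\ne0$, such that
\[
\Pr\big(\hat\beta_{\lambda,3}=0\text{ for all }\lambda\in[\hat\lambda,\bar\lambda]\big)\to1.
\]
In particular, $\tilde\beta$ is inconsistent and does not recover the support.
\end{enumerate}
\end{theorem}

\noindent Part (b) also covers the one-standard-error rule, which can only increase $\lambda$. No rescaling or refitting on the selected variables can repair the omission. The tuning rule alone is responsible, since every deterministic sequence $\lambda_n\to0$ gives a consistent estimate.

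\subsection{How Many Folds Can Be Used?}

Assume now that $E(|\epsilon|^s\mid x)$ is bounded for every $s$, and let $\kappa_s$ be the $s$th cumulant of $\epsilon$. Call $q=1$ \emph{admissible} in all cases. Call an integer $q\ge2$ admissible if $\epsilon$ is independent of $x$ and $\kappa_s=0$ for $3\le s\le2q-3$. Define
\begin{equation}
f_\ell=(-1)^q\,2^{\ell-1}\binom q\ell\,\frac{2B-\ell V/q}{V^{q+1}}, \label{eq:f}
\end{equation}
which is zero for $\ell>q$, and
\begin{equation}
\gamma(G)=\frac2B\times
\begin{cases}
f_0\,E(G\epsilon^3)+f_1\,E(GU\epsilon^2), & q=1,\\
f_2\,\kappa_{2q-1}E(GU^2)+f_3\,\kappa_{2q-2}E(GU^3), & q\ge2.
\end{cases} \label{eq:gamma}
\end{equation}

\begin{theorem}\label{thm:rate}
Suppose that the conditional error moments are bounded, $q$ is admissible, and $n^\delta\le h\le n/2$ for some $\delta>0$. Then, for every design,
\[
|\tilde\beta-\beta^*|=O_P(n^{-1/2}+h^{-q}).
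\]
If also $w_\perp\ne0$ and $h^q=o(\sqrt n)$, then, in probability,
\[
h^q\hat\lambda\to\Gamma,\qquad h^q(\tilde\beta-\beta^*)\to-\Gamma w_\perp,\qquad\text{where }\ \Gamma=\frac{V\max\{\gamma(G),0\}}{2\,EG^2}.
\]
\end{theorem}

\noindent Ordinary designs can have $\Gamma>0$. For $q=2$, formula \eqref{eq:gamma} reads
\[
\gamma(G)=\frac{4\kappa_3(B-\sigma^2)\,E(GU^2)}{BV^3}.
\]
Take independent standardized predictors with common skewness $\zeta>0$, and let the nonzero coefficients be positive and not all equal. Then $E(GU^2)=\zeta\{\|\beta^*\|_1\sum_i(\beta_i^*)^3-B^2\}/B$, which is positive by the Cauchy--Schwarz inequality. Hence $\Gamma>0$ whenever $\kappa_3>0$ and the signal-to-noise ratio $B/\sigma^2$ exceeds one.

\begin{corollary}\label{cor:folds}
Let $n^\delta\le h\le n/2$ for some $\delta>0$, and consider errors with bounded conditional moments of every order.
\begin{enumerate}
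\item[(a)] Fix a non-normal law for $\epsilon$, independent of $x$. Let $j\ge3$ be the first index with $\kappa_j\ne0$ and put $q=\lfloor j/2\rfloor+1$. Then $\tilde\beta$ is $\sqrt n$-consistent for every design if and only if $K=O(n^{1-1/(2q)})$.
\item[(b)] The estimator is $\sqrt n$-consistent for every design and every conditional error law if and only if $K=O(\sqrt n)$.
\item[(c)] For normal errors independent of $x$, it is $\sqrt n$-consistent for every design.
\end{enumerate}
\end{corollary}

\noindent The index $j$ exists because the normal law is determined by its moments. Table~\ref{tab:folds} lists the main cases.

\begin{table}[ht]
\centering
\caption{Order of the error induced by AR2 CV on unfavorable designs, and the largest order of $K$ that preserves the $\sqrt n$ rate, under the assumptions of Corollary~\ref{cor:folds}.}
\label{tab:folds}
\begin{tabular}{lcc}
\hline
Errors & Induced error & Number of folds\\
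\hline
Heteroscedastic & $h^{-1}$ & $n^{1/2}$\\
Independent of $x$, $\kappa_3\ne0$ & $h^{-2}$ & $n^{3/4}$\\
Independent of $x$, $\kappa_3=0$, $\kappa_4\ne0$ & $h^{-3}$ & $n^{5/6}$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

Under the assumptions of Theorem~\ref{thm:rate}, the consistency theorem of \cite{HS} extends to ten-fold AR2 CV for the Lasso, with the $\sqrt n$ rate. It cannot be extended to arbitrary numbers of folds for any non-normal error law with finite variance.

Invariance to the scale of the predictions is not the obstruction. The score $\ip{Pv}{y}/|Pv|$ is also unchanged by positive rescaling of $v$. Its expectation is $\ip{Pv}{m}/|Pv|$, which is maximized at $v=m$ for all mean-zero errors. For uncorrelated errors with common variance, one can keep $r^2$ and weight each fold by its total sum of squares, because
\[
E\{|Py|^2\,r^2(v,y)\}=\ip{Pv}{m}^2/|Pv|^2+\sigma^2\qquad(Pv\ne0).
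\]
Either change gives the right target on every fold at no computational cost. Adjusted $R^2$ does not help, since it is an increasing affine function of $r^2$.

Our Lasso results keep $p$ fixed and exclude a neighborhood of the null model. We have not obtained rates for folds that grow more slowly than every power of $n$, or limits on $K$ when $p$ grows.

\section*{Supplementary Materials}

\section*{A. Proofs of the Results}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Only centered vectors matter. Identify $\HH$ with $\R^d$, where $d=h-1\ge2$, and put $e=P\epsilon$. For nonzero $v,m\in\R^d$,
\[
a(v,m)=\frac{v^TM(m)v}{|v|^2},\qquad M(m)=E\Big[\frac{(m+e)(m+e)^T}{|m+e|^2};\ m+e\ne0\Big].
\]
Thus $T(m)$ is $2/|m|^2$ times the component of $M(m)m$ orthogonal to $m$. Clearly (i) implies (ii).

We use the potential $\Phi(z)=\frac12|z|^2\log|z|$. It is $C^1$, satisfies $|\nabla\Phi(z)|\le1+|z|^2$, and for $z\ne0$ has Hessian
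\begin{equation}
\nabla^2\Phi(z)=\big(\log|z|+\tfrac12\big)I+\frac{zz^T}{|z|^2}. \label{eq:hess}
\end{equation}
Define $F(m)=E\{\Phi(m+e)-\Phi(e)\}$ and $L(m)=E\log|m+e|$. Then $F$ is $C^1$, $L$ is locally integrable, and, as distributions,
\begin{equation}
\Delta F=dL+d/2+1. \label{eq:lap}
\end{equation}

\emph{(ii) implies (iii).} Put $J(m)=\ip{m}{\nabla F(m)}-F(m)$. Let $\Omega$ be skew-symmetric and $m_s=\exp(s\Omega)m$. For fixed $e$, the function
\[
s\mapsto\ip{m_s}{\nabla\Phi(m_s+e)}-\Phi(m_s+e)
\]
is continuous. It is constant if $\Omega m=0$. Otherwise, apart from isolated values of $s$, its derivative is $(\Omega m_s)^T\nabla^2\Phi(m_s+e)m_s$. Since $\Omega m_s\perp m_s$, the multiple of $I$ in \eqref{eq:hess} drops out and the derivative is bounded. Integrating and taking expectations gives
\[
J(m_1)-J(m)=\int_0^1\ip{\Omega m_s}{M(m_s)m_s}\,ds=\frac{|m|^2}{2}\int_0^1\ip{\Omega m_s}{T(m_s)}\,ds.
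\]
Rotations preserve Lebesgue measure, so by (ii) the right side vanishes for almost every $m$. Since $J$ is continuous, it is invariant under all rotations and hence radial.

For a unit vector $\theta$, the derivative of $F(t\theta)/t$ in $t>0$ is $J(t\theta)/t^2$, which does not depend on $\theta$. For unit vectors $\theta,\theta'$, the ratio $\{F(t\theta)-F(t\theta')\}/t$ is therefore constant in $t$. Letting $t\downarrow0$ shows that it equals $\ip{\nabla F(0)}{\theta-\theta'}$. Thus $F$ is a radial function plus a linear one, and $L$ is radial by \eqref{eq:lap}.

Away from the origin, the Fourier transform of $\log|z|$ is a nonzero multiple of $|\xi|^{-d}$. Let $\chi$ be any function whose Fourier transform is smooth and compactly supported away from the origin. Then $\chi(z)=\int\log|m+z|\,\psi(m)\,dm$ for a Schwartz function $\psi$, so $E\chi(e)=\int L\psi$. Replacing $e$ by $Oe$, with $O$ orthogonal, leaves $L$ unchanged. Hence $E\chi(Oe)=E\chi(e)$ for all such $\chi$. The characteristic functions of $Oe$ and $e$ agree off the origin, which proves (iii).

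\emph{(iii) implies (i).} First let $e$ be the sum of a spherical vector and an independent $N(0,\tau^2I)$ vector, with $\tau>0$. Then $F$ and $L$ are smooth and radial, and we view them as functions of $t=|m|$. By \eqref{eq:hess}, $M=\nabla^2F-(L+\frac12)I$. So $M(m)$ has one eigenvalue along $m$ and another on $m^\perp$. The first exceeds the second by
\[
F''(t)-\frac{F'(t)}t=\Delta F(t)-\frac{d\,F'(t)}t=d\,\{L(t)-\bar L(t)\}.
\]
Here $\bar L(t)$ is the average of $L$ over the ball of radius $t$, and the last step uses the divergence theorem and \eqref{eq:lap}. For $d\ge2$, $\Delta\log|z|$ is a nonzero positive measure. As $e$ has a positive density, $\Delta L>0$, so $L$ is strictly increasing in $t$. The gap is therefore positive. This proves (i) in this case, and also the strictness claim for normal errors. For general spherical $e$, let $\tau\downarrow0$. The matrices $M(m)$ converge because a spherical law has no atom at $-m\ne0$.

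\emph{Independent coordinates.} If $\epsilon\sim N(0,\sigma^2I)$, then (iii) holds. Conversely, assume (iii), and let $\varphi_i$ be the characteristic function of $\epsilon_i$. On a small disc about the origin in the plane $t_1+t_2+t_3=0$, the function
\[
\Psi(t)=\log\varphi_1(t_1)+\log\varphi_2(t_2)+\log\varphi_3(t_3)
\]
is continuous and radial. Let $D_i$ be differentiation along the line $t_i=0$ in this plane. It annihilates the $i$th summand, so $D_1D_2D_3\Psi=0$ as a distribution. The three lines meet at angles of $\pi/3$. In a suitable complex coordinate $z$, therefore, $D_1D_2D_3=\pm(\partial_z^3+\partial_{\bar z}^3)$. Rotation invariance gives
\[
\{\exp(3i\theta)\,\partial_z^3+\exp(-3i\theta)\,\partial_{\bar z}^3\}\Psi=0\quad\text{for all real }\theta,
\]
and hence $\partial_{\bar z}^3\Psi=0$. This equation is elliptic, so $\Psi$ is real analytic. Being radial, it is a power series in $z\bar z$, and the equation leaves only $\Psi=c_1|z|^2+c_2|z|^4$.

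We use three classical facts \cite{Lukacs}. A characteristic function that agrees near zero with an entire function agrees with it on the real line. If the exponential of a polynomial is a characteristic function, the polynomial has degree at most two (Marcinkiewicz). Independent summands of a normal variable are normal, possibly degenerate (Cram\'er). The first two show that $\epsilon_1-\epsilon_2$ is normal, and the third shows that $\epsilon_1$ is normal. The same holds for every coordinate. By (iii), all differences $\epsilon_i-\epsilon_k$ with $i\ne k$ have the same variance. Since $h\ge3$, the coordinates have a common variance.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:normalX}]
Let $O$ be an independent, uniformly distributed orthogonal map of $\HH$. Applying $O$ to both $PX$ and $P\epsilon$ leaves $r^2$ unchanged. The matrix $OPX$ has the law of $PX$ and is independent of the spherical vector $OP\epsilon$. Condition on $OPX$ and apply Theorem~\ref{thm:char}.
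\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Integrating out the sample mean shows that $e=P\epsilon$ has density proportional to $\exp(h\min_ie_i)$ on $\HH$. Let $\iota$ be the index of its smallest coordinate. For $u,v\in\HH$ with $v\ne0$, differentiating the shifted density gives
\[
\frac{d}{dt}\,a(v,tu)\Big|_{t=0}=-h\,E\{u_\iota\,r^2(v,e)\}=-\sum_iu_i\,\frac{v^TM_iv}{|v|^2},
\]
where $M_i=E(ee^T/|e|^2\mid\iota=i)$. Differentiation under the integral is valid because the minimum is Lipschitz.

The matrix $M_i$ annihilates $\mathbf{1}$ and is invariant under permutations that fix $i$. Hence $v^TM_iv=c_0|v|^2+c_1v_i^2$ on $\HH$, with constants that do not depend on $i$. Since $M_i$ has trace one,
\[
(M_i)_{ii}=1/h+c_1(1-1/h)(1-2/h).
\]
Given $\iota=i$, the $h-1$ excesses $\epsilon_k-\epsilon_i$ are independent standard exponentials. Divided by their sum, they form a uniform point $(p_k)$ of the simplex, for which $E\sum_kp_k^2=2/h$. By Jensen's inequality, which is strict for $h\ge3$,
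\[
(M_i)_{ii}=E\,\frac{h^{-2}}{\sum_kp_k^2-1/h}>\frac1h.
\]
So $c_1>0$, and the derivative above equals $-c_1\sum_iu_iv_i^2/|v|^2$.

The two scores in the proposition agree at $t=0$. Take $u=Px$. For $v=Px'$, the expected derivative is zero, by independence and $Eu=0$. For $v=Px$, it is $-c_1E(1-2N/h;\ 0<N<h)$, where $N=\sum_ix_i$. Pairing the values $N$ and $h-N$ shows that this is negative, because $\pi<1/2$ and $h\ge3$.
\end{proof}

For the remaining proofs, write $\Pi(b)=(b^TC\beta^*/b^TCb)\,b$ for the population $\alpha$-modification. Suprema in $\lambda$ are over $[0,\bar\lambda]$.

\begin{lemma}\label{lem:path}
Let $d_k=\sup_\lambda|\hat\beta_{\lambda,-k}-\hat\beta_\lambda|$. For every design and any numbers of folds $K\ge2$,
\[
\sup_\lambda|\hat\beta_\lambda-b_\lambda|+\sup_\lambda|\hat\alpha_\lambda\hat\beta_\lambda-\Pi(b_\lambda)|=O_P(n^{-1/2}),\qquad\sum_kd_k^2=O_P(1/n).
\]
If $w_\perp=0$, then $\Pi(b_\lambda)=\beta^*$ on $[0,\bar\lambda]$. Otherwise $b_\lambda$ is not parallel to $\beta^*$ for any $\lambda\in(0,\bar\lambda]$, and $\Pi(b_\lambda)=\beta^*-\lambda w_\perp+O(\lambda^2)$.
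\end{lemma}

\begin{proof}
On any subsample the Lasso minimizes
\[
\tfrac12(b-\beta^*)^TC'(b-\beta^*)-\ip{s'}{b-\beta^*}+\lambda\|b\|_1,
\]
where $C'$ and $s'$ are the averages of $xx^T$ and $x\epsilon$. By strong convexity, for $(C',s')$ near $(C,0)$ the minimizer is bounded and Lipschitz in $(C',s')$, uniformly in $\lambda$. Let $W_k$ be the average of $(xx^T-C,\,x\epsilon)$ on fold $k$, and let $\bar W=O_P(n^{-1/2})$ be the overall average. The $k$th training average differs from $\bar W$ by $(\bar W-W_k)/(K-1)$, and
\[
E\sum_k\frac{|W_k-\bar W|^2}{(K-1)^2}=O\Big(\frac1{h(K-1)}\Big)=O(1/n).
\]
This gives the bounds on $\hat\beta_\lambda$ and $d_k$. The modified estimate is a smooth function of $(\hat\beta_\lambda,\bar W)$, and $b_\lambda$ stays away from zero, so its bound follows.

Suppose that $b_\lambda=c\beta^*$ for some $\lambda\in(0,\bar\lambda]$. The optimality conditions give $b_\lambda^TC(\beta^*-b_\lambda)=\lambda\|b_\lambda\|_1>0$, so $0<c<1$. They then show that $C\beta^*/\|C\beta^*\|_\infty$ is a subgradient of $\|\cdot\|_1$ at $\beta^*$. Consequently $b_t=(1-t/\|C\beta^*\|_\infty)\beta^*$ for all $t\in[0,\bar\lambda]$. This proves the dichotomy. The last formula follows by expanding $\Pi(\beta^*-\lambda w)$.
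\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $A(b)=E\,r_1^2(b)$, and suppose that $x$ has a density. At each $b\ne0$ we have $PX_1b\ne0$ almost surely, so $r_1^2$ is almost surely continuous there. Thus $A$ is continuous at $b$, and the expected oscillation of $r_1^2$ on a ball about $b$ tends to zero with the radius. Cover the compact path $\{b_\lambda\}$ by finitely many balls whose doubles have small expected oscillation. Apply the law of large numbers to these oscillations and to the values at the centers. With Lemma~\ref{lem:path}, this gives
\begin{equation}
\sup_\lambda|R(\lambda)-A(b_\lambda)|\to0\quad\text{in probability.} \label{eq:ulln}
\end{equation}

\emph{(a)} If $w_\perp=0$, the claim follows from Lemma~\ref{lem:path}. Otherwise, for $\lambda>0$, the pair $(x^Tb_\lambda,U)$ has a density. Since $h\ge3$, the vectors $PX_1b_\lambda$ and $PX_1\beta^*$ are almost surely linearly independent. Theorem~\ref{thm:char}, applied conditionally on $X_1$, gives $A(b_\lambda)<A(\beta^*)$. Hence $\hat\lambda\to0$ in probability by \eqref{eq:ulln}, and Lemma~\ref{lem:path} completes the proof.

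\emph{(b)} For nonconstant $u$ and all $v,y$,
\begin{equation}
|r^2(v,y)-r^2(u,y)|\le4\,|P(v-u)|/|Pu|. \label{eq:lip}
\end{equation}
The function $1/|Pu|$ is locally integrable because $\dim\HH\ge2$, so $T$ is locally integrable too. The errors are i.i.d., so $T$ commutes with permutations of coordinates. By Theorem~\ref{thm:char}, its first coordinate $T_1$ is nonzero on a set of positive measure. By Lebesgue differentiation at a point with distinct coordinates, $T_1$ has nonzero average on some product $I_1\times\dots\times I_h$ of disjoint bounded intervals.

Let $U$ be a mixture of the uniform laws on these intervals, with weights $\pi_1,\dots,\pi_h$. Let $G_0=\mathbf{1}\{U\in I_1\}+W$, where $W$ is independent and uniform on $[-1,1]$. Then $(U,G_0)$ is bounded and has a density. Write $(\mathbf U,\mathbf G)$ for $h$ independent copies. By \eqref{eq:lip} and dominated convergence,
\[
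D:=\frac{d}{dt}\,E\,a(\mathbf U+t\mathbf G,\mathbf U)\Big|_{t=0}=E\ip{\mathbf G}{T(\mathbf U)}=h\,E\big[\mathbf{1}\{U_1\in I_1\}\,T_1(\mathbf U)\big].
\]
This is a homogeneous polynomial in the weights. Since $T_1$ is symmetric in its last $h-1$ arguments, the coefficient of $\pi_1\cdots\pi_h$ is $h!$ times the nonzero average above. So some choice of weights gives $D\ne0$.

The vector $T(u)$ is orthogonal to $\mathbf{1}$ and $u$, and it is unchanged when a constant is added to $u$. We may therefore center $U$ and replace $G_0$ by its residual on $(1,U)$ without changing $D$. Rescale $G_0$ to unit variance and choose its sign so that $D>0$. For the design \eqref{eq:design} and small $\lambda$,
\[
x^Tb_\lambda=\Big(1-\frac{7\lambda}{5\sqrt B}\Big)U+\frac\lambda5\,G_0.
\]
Hence $A(b_\lambda)$ has right derivative $D/5>0$ at zero. There are thus $0<\lambda_0<\lambda_1\le\bar\lambda$ with
\begin{equation}
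A(b_{\lambda_1})>\max_{0\le\lambda\le\lambda_0}A(b_\lambda). \label{eq:gap}
\end{equation}

Add an independent, standardized uniform predictor with a small coefficient $\tau\ge0$. Then $C=I_3$, the endpoint $\bar\lambda$ is unchanged, and the population path gains the coordinate $(\tau-\lambda)_+$. The predictions and responses on a fold are almost surely nonconstant, so $A(b_\lambda)$ is jointly continuous in $(\tau,\lambda)$. Inequality \eqref{eq:gap} therefore persists for some $\tau\in(0,\lambda_0/2)$. Fix this $\tau$. By \eqref{eq:ulln}, $\Pr(\hat\lambda>\lambda_0)\to1$.

By Lemma~\ref{lem:path}, the third coordinate of $n^{-1}X^T(y-X\hat\beta_\lambda)$ converges in probability to $\tau$, uniformly on $[\lambda_0,\bar\lambda]$. With probability tending to one, its absolute value is less than $\lambda$ throughout that interval. The optimality conditions then force $\hat\beta_{\lambda,3}=0$.
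\end{proof}

The next lemma is the source of the exponent $q$.

\begin{lemma}\label{lem:grad}
Suppose that the conditional error moments are bounded and $q$ is admissible. Define $\eta_k=\nabla r_k^2(\beta^*)$ when $|PX_k\beta^*|^2\ge hB/2$, and $\eta_k=0$ otherwise. As $h\to\infty$, for each $v\in\R^p$,
\[
E\,v^T\eta_k=h^{-q}\{\gamma(x^Tv_\perp)+o(1)\},\qquad E|\eta_k|^2=O(1/h).
\]
\end{lemma}

\begin{proof}
Put $u=PX_k\beta^*$ and $\hat B=|u|^2/h$. Condition on $X_k$, with $\hat B\ge B/2$. All bounds below are uniform on this event, whose probability tends to one. Let $g$ be the residual of $X_kv$ on $\mathbf{1}$ and $u$. The entries of $u$ and $g$ are bounded. Set $\sigma_i^2=E(\epsilon_i^2\mid x_i)$ and $\hat V=\hat B+h^{-1}\sum_i\sigma_i^2$, and define the centered averages
\[
Z=\frac1h\sum_ig_i\epsilon_i,\qquad S=(S_1,S_2,S_3)=\frac1h\sum_i\big(\epsilon_i,\ u_i\epsilon_i,\ \epsilon_i^2-\sigma_i^2\big).
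\]
If $Py_k=0$, then $\eta_k=0$. Otherwise direct differentiation gives
\begin{equation}
v^T\eta_k=\frac{2\ip{u}{y_k}\ip{g}{y_k}}{|u|^2\,|Py_k|^2}=\frac{2}{\hat B}\,Zf(S),\qquad f(S)=\frac{\hat B+S_2}{\hat V+2S_2+S_3-S_1^2}. \label{eq:grad}
\end{equation}
The middle expression is bounded by $2|g|/|u|$. Every moment of $\sqrt h\,(Z,S)$ is bounded, so $S$ leaves a fixed neighborhood of zero with probability smaller than any power of $1/h$. On a small such neighborhood, $f$ has bounded derivatives of each order. This proves $E|\eta_k|^2=O(1/h)$. It also allows us to replace $f$ by its Taylor polynomial of degree $2q$, at a cost of $O(h^{-q-1})$ in the expectation of \eqref{eq:grad}.

The joint cumulant of $Z$ with $s_1,s_2,s_3$ copies of $S_1,S_2,S_3$ is
\begin{equation}
h^{-s}\cdot\frac1h\sum_ig_iu_i^{s_2}\,c_i(1+s_1+s_2,\,s_3),\qquad s=s_1+s_2+s_3. \label{eq:cum}
\end{equation}
Here $c_i(\ell,\ell')$ is the conditional joint cumulant of $\ell$ copies of $\epsilon_i$ and $\ell'$ copies of $\epsilon_i^2$. We claim that \eqref{eq:cum} vanishes for $s<q$. For $q=1$ this is just $EZ=0$.

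For $q\ge2$, $c_i=c$ does not depend on $i$. Then \eqref{eq:cum} vanishes when $s_2\le1$, because $g\perp\mathbf{1},u$. When $s_2\ge2$, it involves $c(\ell,\ell')$ with $\ell\ge3$. This is a polynomial in $\kappa_2,\kappa_3,\dots$ in which the indices of each monomial sum to $N=\ell+2\ell'$, and $\kappa_N$ has coefficient one. It vanishes for normal errors, since $\log E\exp(t\epsilon+t'\epsilon^2)$ is then quadratic in $t$. It thus contains no pure power of $\kappa_2$. By admissibility,
\begin{equation}
c(\ell,\ell')=\kappa_N\qquad\text{whenever }\ell\ge3\text{ and }N\le2q-1. \label{eq:weight}
\end{equation}
In \eqref{eq:cum} we have $N=2s+1-s_1-s_2$. If $s<q$ and $s_2\ge2$, then $3\le N\le2q-3$, so $\kappa_N=0$. This proves the claim.

Now expand $E(ZS_1^{s_1}S_2^{s_2}S_3^{s_3})$ as a sum, over partitions of its factors, of products of joint cumulants \cite{McC}. The block containing $Z$ must contain at least $q$ other factors. Any further block must have at least two factors, and so contributes $O(1/h)$. The moment is therefore zero for $s<q$, equal to \eqref{eq:cum} for $s=q$, and $O(h^{-q-1})$ for $s>q$.

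It remains to collect the terms with $s=q$. The function $f$ is even in $S_1$. A term with $s_1\ge2$ requires $q\ge2$, and it vanishes because either $s_2\le1$ or $N\le2q-3$. Expanding the denominator of $f$ as a geometric series, the coefficient of $S_2^\ell S_3^{q-\ell}$ is
\[
(-1)^q\binom q\ell\frac{2^\ell\hat B}{\hat V^{q+1}}+(-1)^{q-1}\binom{q-1}{\ell-1}\frac{2^{\ell-1}}{\hat V^q}.
\]
This is \eqref{eq:f} with $(\hat B,\hat V)$ in place of $(B,V)$. For $q=1$, the terms $\ell=0,1$ carry the cumulants $E(\epsilon_i^3\mid x_i)$ and $\sigma_i^2$. For $q\ge2$, \eqref{eq:weight} leaves only $\ell=2$, with cumulant $\kappa_{2q-1}$, and, when $q\ge3$, $\ell=3$, with cumulant $\kappa_{2q-2}$. Finally, average over $X_k$. The remaining sample averages are bounded and converge in probability to their population values, which gives \eqref{eq:gamma} with $x^Tv_\perp$ in place of $G$.
\end{proof}

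\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lem:path}, we may assume $w_\perp\ne0$. All moments are finite and $h\ge n^\delta$. By Markov's inequality and a union bound, the sample covariance matrices of $(x,y)$ on the $K$ folds converge uniformly, in probability, to the population matrix. Thus $r_k^2(b)$ and its first two derivatives converge to those of
\[
\rho^2(b)=\frac{(b^TC\beta^*)^2}{V\,b^TCb},
\]
uniformly in $k$ and on compact sets of nonzero $b$. Also, $\eta_k=\nabla r_k^2(\beta^*)$ for all $k$ with probability tending to one. By Lemma~\ref{lem:path}, $R(\lambda)$ converges uniformly to $\rho^2(b_\lambda)$, whose only maximizer is zero. Hence $\hat\lambda\to0$ in probability. Choose $\ell_n\to0$ so slowly that $\Pr(\hat\lambda\le\ell_n)\to1$ and $h^q\ell_n\to\infty$.

Uniformly in $k$ and for $z$ in any shrinking neighborhood of zero, Taylor's theorem gives
\begin{equation}
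r_k^2(\beta^*+z)=r_k^2(\beta^*)+\eta_k^Tz-\frac{z_\perp^TCz_\perp}{V}+o_P(1)|z|^2. \label{eq:taylor}
\end{equation}
We apply this for $\lambda\le\ell_n$ to
\[
z=-\lambda w+(\hat\beta_\lambda-b_\lambda)+(\hat\beta_{\lambda,-k}-\hat\beta_\lambda).
\]
The last two terms are $O_P(n^{-1/2})$, uniformly in $k$ and $\lambda$.

Put $t_n=n^{-1/2}+h^{-q}$ and $\bar\eta=K^{-1}\sum_k\eta_k$. The $\eta_k$ are i.i.d., so Lemma~\ref{lem:grad} gives
\[
\bar\eta=O_P(t_n),\qquad-\bar\eta^Tw=h^{-q}\{\gamma(G)+o(1)\}+O_P(n^{-1/2}).
\]
The part of the linear term that depends on the omitted fold is controlled by Lemmas~\ref{lem:path} and~\ref{lem:grad}:
\[
\frac1K\sum_k|\eta_k|\,d_k\le\Big(\frac1K\sum_k|\eta_k|^2\Big)^{1/2}\Big(\frac1K\sum_kd_k^2\Big)^{1/2}=O_P\big((hKn)^{-1/2}\big)=O_P(1/n).
\]
Averaging \eqref{eq:taylor} over folds, we obtain, uniformly for $\lambda\le\ell_n$,
\begin{equation}
R(\lambda)-R(0)=\lambda h^{-q}\{\gamma(G)+o(1)\}-\lambda^2\Big\{\frac{EG^2}V+o_P(1)\Big\}+O_P\big(n^{-1/2}(\lambda+t_n)\big). \label{eq:quad}
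\end{equation}
Since $EG^2>0$ and $R(\hat\lambda)\ge R(0)-1/n$, this implies $\hat\lambda=O_P(t_n)$. Lemma~\ref{lem:path} gives
\begin{equation}
\tilde\beta-\beta^*=-\hat\lambda w_\perp+O_P(\hat\lambda^2+n^{-1/2}), \label{eq:final}
\end{equation}
which proves the first claim.

Now let $h^q=o(\sqrt n)$. By \eqref{eq:quad}, $h^{2q}\{R(th^{-q})-R(0)\}$ converges in probability to $t\gamma(G)-t^2EG^2/V$, uniformly for bounded $t\ge0$. The limit has the unique maximizer $\Gamma$ on $[0,\infty)$. The variable $h^q\hat\lambda$ is bounded in probability, and the rescaled tolerance $h^{2q}/n$ tends to zero. Hence $h^q\hat\lambda\to\Gamma$ in probability, and \eqref{eq:final} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:folds}]
The condition $K=O(n^{1-1/(2q)})$ is equivalent to $h^{-q}=O(n^{-1/2})$. The value of $q$ in (a) is admissible, and $q=1$ is admissible in (b). In (c) every $q$ is admissible, and we take $q\ge1/(2\delta)$. All the sufficiency claims follow from Theorem~\ref{thm:rate}.

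If the condition fails, then $h^q=o(\sqrt n)$ along a subsequence. On any design with $\gamma(G)>0$, Theorem~\ref{thm:rate} shows that $\sqrt n\,|\tilde\beta-\beta^*|\to\infty$ in probability along that subsequence. We construct such designs from \eqref{eq:design}.

For (a), let $U$ be centered and uniform, with $B$ chosen so that $2qB\notin\{2V,3V\}$. Consider the polynomial
\[
Q(u)=f_2\kappa_{2q-1}u^2+f_3\kappa_{2q-2}u^3.
\]
If $j$ is odd, then $j=2q-1$ and the quadratic coefficient is nonzero. If $j$ is even, then $j=2q-2$, $q\ge3$, and the cubic coefficient is nonzero. Let $G_0$ be the standardized residual of $Q(U)$ on $(1,U)$. Then $\gamma(G)=2E\{G_0Q(U)\}/(5B)>0$.

For (b), let $U$ be centered and uniform with $B<\sigma^2$, and let $G_0$ be an independent random sign. Given $x$, let $\epsilon$ be centered normal with variance $\sigma^2+cUG_0$, where $c>0$ is small enough to keep this positive. Then $E(G\epsilon^3)=0$, $E(GU\epsilon^2)=cB/5$ and $f_1=(\sigma^2-B)/V^2>0$. Hence $\gamma(G)>0$.
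\end{proof}

\end{document}
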